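# Explicit multipliers and exact existence conditions for non-smooth, linear-state optimal control problems

Claude

*Autonomous unpublished manuscript*

This note concerns the state-constrained control program (P):

$$\text{Maximize } \Lambda(x)\equiv\int_0^1 S(t,\dot x(t))\,dt-\int_{[0,1]}x\,d\nu$$
$$\text{subject to } x\in W^{1,1}([0,1],\mathbb R),\quad x(t)\ge g(t)\ \text{ for all } t\in[0,1].$$

Martimort and Stole (2014) treat the case in which $g=0$, $\nu$ has a bounded positive density, and $S(t,\cdot)$ is upper semicontinuous and bounded above. They show that an arc is optimal exactly when it satisfies a slackness condition and a pointwise maximization condition for *some* probability measure $\mu$. Their theorem leaves the arc and the measure to be found jointly, and it does not say whether a solution exists.

We compute $\mu$ and the value of (P) directly from the data, with no semicontinuity, concavity or growth condition on $S$ (Theorem 1). In the same generality, for $g=0$, we determine exactly when a solution exists (Theorem 2). When $S(t,\cdot)$ is upper semicontinuous and two pointwise maximizers are integrable, we give a formula for the greatest solution, whenever there is a solution (Theorem 3).

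The following assumptions hold throughout. The function $S:[0,1]\times\mathbb R\to[-\infty,\infty)$ is $\mathcal L\times\mathcal B$-measurable, where $\mathcal L$ and $\mathcal B$ denote the Lebesgue and Borel sets. The value $-\infty$ encodes velocity constraints, which need not be closed or convex. The barrier $g:[0,1]\to[-\infty,\infty)$ is upper semicontinuous and not identically $-\infty$. The measure $\nu$ is a finite signed Borel measure of total mass one, and $F(t)\equiv\nu([0,t))$.

An arc is **admissible** if it meets the constraints and $S(\cdot,\dot x)$ is integrable. We assume that an admissible arc exists, and write $V$ for the supremum of $\Lambda$ over such arcs. After a change on a null set of $t$, no $S(t,\cdot)$ is identically $-\infty$.

For $\alpha\in[0,1]$, define

$$h(t,\alpha)\equiv\sup_{v\in\mathbb R}\ \{S(t,v)+(F(t)-\alpha)v\},$$

and let $Y(t,\alpha)$ be the possibly empty set of maximizers. For $\alpha>0$, define

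$$y(t,\alpha)\equiv\inf\left\{\frac{h(t,\beta)-h(t,\alpha)}{\alpha-\beta}\ \middle|\ 0\le\beta<\alpha,\ h(t,\beta)<\infty\right\}\in[-\infty,\infty],$$

with $\inf\emptyset=+\infty$. This is minus the left derivative of $h(t,\cdot)$. Under the hypotheses of Theorem 3 it is simply the largest element of $Y(t,\alpha)$. Finally, with $y^+$ and $y^-$ the positive and negative parts of $y$, put

$$C(s,\alpha)\equiv\int_0^s y^+(t,\alpha)\,dt+\int_s^1y^-(t,\alpha)\,dt-g(s)\in(-\infty,\infty].$$

This function is lower semicontinuous in $s\in[0,1]$, so it has a smallest minimizer, $\tau(\alpha)$.

If $y(\cdot,\alpha)$ is integrable, then $C(s,\alpha)$ differs from $\int_0^sy(t,\alpha)dt-g(s)$ by a term independent of $s$. Thus $\tau(\alpha)$ is the first point at which a feasible arc with velocity $y(\cdot,\alpha)$ comes closest to the barrier. In a screening model it is the worst-off type. Our main result says that the multiplier is the distribution of this type.

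**Theorem 1.** *The value of (P), finite or not, is*

$$V=\int_0^1\min_{\alpha\in[0,1]}h(t,\alpha)\,dt+\int_0^1\min_{s\in[0,1]}C(s,\alpha)\,d\alpha .$$

*Suppose $V<\infty$. Let $\mu$ be the distribution of $\tau(\alpha)$ when $\alpha$ is uniform on $(0,1)$, and let $M(t)\equiv\mu([0,t))$. Then an admissible arc $\bar x$ solves (P) if and only if*

$$\int_{[0,1]}(\bar x-g)\,d\mu=0,\tag{1}$$
$$\dot{\bar x}(t)\in Y(t,M(t))\quad\text{for a.e. }t.\tag{2}$$

*Given a solution $\bar x$, another probability measure can replace $\mu$ in (1) and (2) if and only if its $\alpha$-quantile minimizes $C(\cdot,\alpha)$ for a.e. $\alpha$.*

Because $\mu$ is known before any solution is, it can be used to settle existence. Let $K$ be the support of $\mu$, and write

$$Y(t)\equiv Y(t,M(t)),\qquad a(t)\equiv\inf Y(t),\qquad b(t)\equiv\sup Y(t).$$

**Theorem 2.** *Suppose $g=0$ and $V<\infty$. Then (P) has a solution if and only if the following three conditions hold.*

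*(i) The distance from $0$ to $Y(t)$, taken as $+\infty$ if $Y(t)$ is empty, is integrable, and $0\in Y(t)$ for a.e. $t\in K$.*

*(ii) If $s\in K$ and $t>s$, then $\int_s^tb\ge0$. When equality holds, $b(r)\in Y(r)$ for a.e. $r\in(s,t)$.*

*(iii) If $s\in K$ and $t<s$, then $\int_t^sa\le0$. When equality holds, $a(r)\in Y(r)$ for a.e. $r\in(t,s)$.*

For the last result, let $\hat S(t,\cdot)$ be the least concave majorant of $S(t,\cdot)$.

**Theorem 3.** *Suppose that $V<\infty$, that each $S(t,\cdot)$ is upper semicontinuous, and that there are integrable functions $y_0,y_1$ with $y_0(t)\in Y(t,0)$ and $y_1(t)\in Y(t,1)$ a.e. Then $\overline y(t,\alpha)\equiv\max Y(t,\alpha)$ for $\alpha>0$, and $\underline y(t,\alpha)\equiv\min Y(t,\alpha)$ for $\alpha<1$, exist a.e. and are integrable in $t$. Put*

$$A(t,\alpha)\equiv\max_{s\le t}\Big\{g(s)+\int_s^t\overline y(r,\alpha)dr\Big\},\qquad B(t,\alpha)\equiv\max_{s\ge t}\Big\{g(s)-\int_t^s\underline y(r,\alpha)dr\Big\},$$

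*with $A(t,0)=B(t,1)=+\infty$, and define*

$$x^*(t)\equiv\max_{\alpha\in[0,1]}\ \min\{A(t,\alpha),B(t,\alpha)\}.$$

*(a) The arc $x^*$ is absolutely continuous, lies above $g$, and equals $g$ on $K$. Program (P) has a solution if and only if $S(t,\dot x^*(t))=\hat S(t,\dot x^*(t))$ for a.e. $t\in K$. In that case $x^*$ is its pointwise greatest solution.*

*(b) Suppose that, for each $\alpha\in[0,1]$, the set $Y(t,\alpha)$ is a single point $y(t,\alpha)$ for a.e. $t$. Then (P) has at most one solution, and*

$$x^*(t)=\min_{\alpha\in[0,1]}\ \max_{s\in[0,1]}\Big\{g(s)+\int_s^ty(r,\alpha)\,dr\Big\}.\tag{3}$$

*(c) Suppose that $Y(t,\alpha)$ is a single point for every $(t,\alpha)$, that $g$ is continuously differentiable, and that $\dot g$ and all the functions $y(\cdot,\alpha)$ share a nondecreasing modulus of continuity $\omega$. Then $x^*$ is the unique solution, it is continuously differentiable, and*

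$$|\dot x^*(t)-\dot x^*(s)|\le3\,\omega(|t-s|).$$

*If $\omega$ is linear, the factor $3$ can be dropped.*

**Remarks:**

- Theorems 1 and 3(c) contain the main theorem of Martimort and Stole (2014), apart from the degenerate case in which every arc has value $-\infty$. Their hypotheses give $V<\infty$, and a function $y$ that is continuous on $[0,1]^2$ has a modulus $\omega$. Their result extends that of Jullien (2000), who assumes smooth data, and rests on the necessary conditions of Vinter and Zheng (1998). It is developed further, with applications, in Martimort and Stole (2022). In these general characterizations the multiplier is an unknown. Explicit solutions are known under shape restrictions on the data; see Maggi and Rodríguez-Clare (1995) and Jullien (2000).

- The closest antecedent of our formulas is the deterministic case of the representation problem of Bank and El Karoui (2004), which they solve with time-inhomogeneous convex envelopes. Their counterpart of $y$ is integrable in $t$, and continuous and strictly monotone in $\alpha$. In that regular case, the description of $\mu$ and formula (3) are close to a translation of their construction. Here $y$ may be flat, discontinuous, non-integrable or infinite. Non-concavities of $S$ produce jumps in $y$, and these jumps, together with the absence of growth conditions, create the existence problem.

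- Several tools are borrowed. Lemma 1 is a standard chattering and separation argument; for duality in convex state-constrained problems, see Rockafellar (1972). Minimizing over monotone functions one level at a time is familiar from isotonic regression; see Jordan, Mühlemann and Ziegel (2019), and Dümbgen and Kovac (2009) for the link with taut strings. The monotonicity of $\tau$ is an instance of Topkis's (1978) argument. Replacing a relaxed arc by an arc with extreme velocities that stays on one side of it is an idea found in Amar and Cellina (1994). Marcelli (2002) characterizes minimizers and their existence for non-convex, non-coercive, discontinuous integrands with fixed endpoints. Theorem 2 answers the corresponding question under a state constraint, where the multiplier is a measure rather than a constant.

- An absolutely continuous barrier reduces to $g=0$ on replacing $S(t,v)$ by $S(t,v+\dot g(t))$. If $S(t,\cdot)$ is upper semicontinuous, then $Y(t)$ is closed and the equality clauses in Theorem 2 hold automatically. For $g=0$, the test in Theorem 3(a) reads $S(t,0)=\hat S(t,0)$ a.e. on $K$.

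- Existence can fail within the class of Martimort and Stole. Take $g=0$, $F(t)=t$ and
$$S(t,v)=\kappa(t-\tfrac12)v-\tfrac12v^2-\mathbf 1_{\{|v|<1\}}.$$
With $p=\kappa(t-\frac12)+t-\alpha$, the maximizer is $\operatorname{sign}(p)\max\{|p|,1\}$ for $p\ne0$, and $Y=\{-1,1\}$ for $p=0$. If $\kappa>-1$, then $\tau(\alpha)=(\alpha+\kappa/2)/(1+\kappa)$ near $\alpha=\frac12$, so $K$ contains an interval. Since $S(t,0)=-1<-\frac12\le\hat S(t,0)$, there is no solution. If $\kappa\le-1$, then $C(\cdot,\alpha)$ is concave, so $K\subseteq\{0,1\}$ and a solution exists.

- Condition (i) alone does not give existence. For $g=0$, $F(t)=t$ and $S(t,v)=(1-t)v+\mathbf 1_{\{v=-1\}}$, we find $V=1$, $\mu=\delta_0$ and $Y(t)=\{-1\}$ for $t>0$. Here (i) holds and (ii) fails.

- For $g=0$ and $S=-\frac12(v-w(t))^2$ with $w$ continuous, $y=w+F-\alpha$. Then $M$ is the slope of the convex minorant of $\int_0^t(w+F)$, truncated to $[0,1]$. This is the ironing operation of Myerson (1981). If $w+F$ is the Cantor function, the only multiplier is the Cantor measure. Thus $M$ need not be absolutely continuous between its jumps, as the 2014 sufficiency argument takes it to be. The argument below covers this case.

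- Theorem 3(c) needs no strong concavity, and its estimate does not depend on how $y$ varies with $\alpha$. It is sharp for linear $\omega$. In the previous example with $w+F=2t-\frac12$, the velocity $\dot x^*$ has slope $2$ outside $[\frac14,\frac34]$ and vanishes inside.

**Proof of Theorems 1–3:**

**Overview.** We show that $V$ is the minimum of a dual functional over probability measures. Written in terms of quantiles, this functional splits into independent scalar problems, one for each $\alpha$. Their solutions are monotone in $\alpha$ and so define a measure. This gives necessity, and sufficiency follows from an identity for the duality gap. The remaining results come from constructing arcs that satisfy (1) and (2) on each component of $[0,1]\setminus K$.

**Preliminaries.** We use the following projection and selection theorem, which does not require closed values.

**Theorem 4.** (Castaing and Valadier (1977), Theorems III.22 and III.23) *Let the sets $\Gamma(t)\subseteq\mathbb R^k$, $t\in[0,1]$, have an $\mathcal L\times\mathcal B$-measurable graph. Then $T=\{t\mid\Gamma(t)\ne\emptyset\}$ is Lebesgue measurable, and there are measurable maps $\gamma_j:T\to\mathbb R^k$ such that $\{\gamma_j(t)\}_{j\ge1}$ is a dense subset of $\Gamma(t)$ for each $t\in T$.*

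Applied to $\Gamma(t)=\{(v,S(t,v))\mid S(t,v)>-\infty\}$, it yields measurable functions $v_j$ with $S(t,v_j(t))$ finite and

$$h(t,\alpha)=\sup_j\ \{S(t,v_j(t))+(F(t)-\alpha)v_j(t)\}.\tag{4}$$

Hence $h$ is jointly measurable, and it is convex and lower semicontinuous in $\alpha$.

The first assertion of Theorem 4 shows that the infimum of a jointly measurable function over its second variable is Lebesgue measurable. This covers $y(\cdot,\alpha)$, the function $m(t)\equiv\min_\alpha h(t,\alpha)$, and the other infima and suprema used below. Since $y(t,\cdot)$ is nonincreasing and left-continuous, $y$ is jointly measurable.

Fix an admissible arc $x_0$. For all $\alpha$,

$$h(t,\alpha)\ge S(t,\dot x_0(t))-(|F(t)|+1)|\dot x_0(t)|,$$

and the right side is integrable. For a probability measure $\pi$ on $[0,1]$, put $M_\pi(t)\equiv\pi([0,t))$. The dual functional

$$D(\pi)\equiv\int_0^1h(t,M_\pi(t))\,dt-\int g\,d\pi$$

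is then well defined in $(-\infty,\infty]$.

Let $E$ be the set of all $x\in W^{1,1}$ with $S(\cdot,\dot x)$ integrable, whether or not $x\ge g$. Fubini's theorem gives $\int x\,d\pi=x(1)-\int_0^1M_\pi\dot x\,dt$, and likewise for $\nu$. Therefore

$$\Lambda(x)+\int x\,d\pi=\int_0^1\{S(t,\dot x)+(F-M_\pi)\dot x\}\,dt\qquad(x\in E).\tag{5}$$

For admissible $x$ it follows that

$$D(\pi)-\Lambda(x)=\int_0^1\{h(t,M_\pi)-S(t,\dot x)-(F-M_\pi)\dot x\}\,dt+\int(x-g)\,d\pi.\tag{6}$$

Both integrands are nonnegative. Thus $V\le D(\pi)$, and $D(\pi)=\Lambda(x)$ holds exactly when $x$ and $\pi$ satisfy (1) and (2). Because $\{x>g\}$ is relatively open, condition (1) says that $x=g$ on the support of the measure.

**Necessity.** We first close the duality gap.

**Lemma 1.** *If $V<\infty$, some probability measure $\pi$ satisfies $D(\pi)=V$.*

**Proof of Lemma 1:** For $x\in E$, define the continuous function $\Phi_x(t)\equiv\Lambda(x)+x(t)$. Let $\mathcal W$ be the uniform closure of $\{\Phi_x\mid x\in E\}$.

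We claim that $\mathcal W$ is convex. Take $x,x'\in E$ and $\lambda\in(0,1)$, and let $\chi_k$ be the indicator of $\bigcup_{j=0}^{k-1}[j/k,(j+\lambda)/k]$. For each integrable $\varphi$, we have $\int_0^t\chi_k\varphi\to\lambda\int_0^t\varphi$ uniformly in $t$. This is clear for step functions and follows in general by density. Define $z_k\in E$ by

$$z_k(0)=\lambda x(0)+(1-\lambda)x'(0),\qquad \dot z_k=\chi_k\dot x+(1-\chi_k)\dot x'.$$

Taking $\varphi=\dot x-\dot x'$ and $\varphi=S(\cdot,\dot x)-S(\cdot,\dot x')$ shows that $\Phi_{z_k}\to\lambda\Phi_x+(1-\lambda)\Phi_{x'}$ uniformly. This proves the claim.

The set $\mathcal U\equiv\{\varphi\in C[0,1]\mid\varphi>V+g\text{ everywhere}\}$ is nonempty and convex. It is open because $g$ is upper semicontinuous. For $x\in E$, let $t$ maximize $g-x$. The arc $x+g(t)-x(t)$ is admissible, so $\Lambda(x)-g(t)+x(t)\le V$. Hence $\Phi_x\notin\mathcal U$, and $\mathcal U$ is disjoint from $\mathcal W$.

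By the Hahn–Banach and Riesz theorems, some nonzero signed measure $\pi$ satisfies $\int\psi\,d\pi\le\int\varphi\,d\pi$ for all $\psi\in\mathcal W$ and $\varphi\in\mathcal U$. Since $\mathcal U$ is stable under adding nonnegative continuous functions, $\pi\ge0$. Normalize it to have mass one. As $g$ is a decreasing limit of continuous functions, we obtain

$$\Lambda(x)+\int x\,d\pi\le V+\int g\,d\pi\qquad(x\in E).\tag{7}$$

In particular, $\int g\,d\pi$ is finite.

Consider the finite list consisting of $\dot x_0(t)$ and those $v_j(t)$, $j\le k$, with $|v_j(t)|+|S(t,v_j(t))|\le k$. Let $u_k(t)$ be the first entry that maximizes $S(t,v)+(F(t)-M_\pi(t))v$ over this list. A primitive of $u_k$ belongs to $E$. By (4), the maximized values increase to $h(t,M_\pi(t))$. Now (5), (7) and monotone convergence give $D(\pi)\le V$. $\square$

Next we rewrite $D$ in terms of the quantile function $\tau_\pi(\alpha)\equiv\min\{t\mid\pi([0,t])\ge\alpha\}$.

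**Lemma 2.** *For every probability measure $\pi$,*

$$D(\pi)=\int_0^1m(t)\,dt+\int_0^1C(\tau_\pi(\alpha),\alpha)\,d\alpha.$$

**Proof of Lemma 2:** We first check that, for all $t$ and all $\beta\in[0,1]$,

$$h(t,\beta)=m(t)+\int_\beta^1y^+(t,\alpha)\,d\alpha+\int_0^\beta y^-(t,\alpha)\,d\alpha.\tag{8}$$

This is trivial if $m(t)=\infty$. Otherwise let $\beta_0$ minimize $h(t,\cdot)$, and let $I$ be the interval on which $h(t,\cdot)$ is finite. Then $y\ge0$ on $(0,\beta_0]$ and $y\le0$ on $(\beta_0,1]$, so (8) reduces to

$$h(t,\beta)-h(t,\beta_0)=\int_\beta^{\beta_0}y(t,\alpha)\,d\alpha.$$

For $\beta\in I$, this is the fundamental theorem of calculus for a continuous convex function. If $\beta$ is an endpoint of $I$ that does not belong to $I$, both sides are $+\infty$ by lower semicontinuity. If $\beta$ lies outside the closure of $I$, both sides are again $+\infty$, because $y$ is infinite on an interval between $\beta$ and $\beta_0$.

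Now put $\beta=M_\pi(t)$ in (8) and integrate over $t$. Unless $t$ is an atom of $\pi$, the inequality $\alpha>M_\pi(t)$ is equivalent to $t<\tau_\pi(\alpha)$. Tonelli's theorem gives

$$\int_0^1h(t,M_\pi)\,dt=\int_0^1m\,dt+\int_0^1\Big\{\int_0^{\tau_\pi(\alpha)}y^+dt+\int_{\tau_\pi(\alpha)}^1y^-dt\Big\}\,d\alpha.$$

It remains to subtract $\int g\,d\pi=\int_0^1g(\tau_\pi(\alpha))\,d\alpha$. $\square$

Let $R$ be the right side of the value formula in Theorem 1. Lemma 2 gives $D\ge R$. We show that the bound is attained when $R<\infty$.

In that case $\min_sC(s,\alpha)$ is finite on a set of $\alpha$ of full measure. Take $\alpha<\alpha'$ in this set, write $s=\tau(\alpha)$ and $s'=\tau(\alpha')$, and suppose $s'<s$. Then

$$C(s',\alpha)+C(s,\alpha')\le C(s,\alpha)+C(s',\alpha').$$

Indeed, the two sides differ only in their integrals over $(s',s)$, where

$$y^-(t,\alpha)+y^+(t,\alpha')\le y^-(t,\alpha')+y^+(t,\alpha).$$

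The right side of the first inequality is the sum of two finite minima. So $s'$ minimizes $C(\cdot,\alpha)$, contrary to the choice of $s$ as the smallest minimizer.

Thus $\tau$ is nondecreasing on a set of full measure. It therefore agrees a.e. with the quantile function of its distribution $\mu$, and Lemma 2 gives $D(\mu)=R$.

We conclude that $\min D=R$, whether or not $R$ is finite. By (6) and Lemma 1, $\min D=V$ as well. This proves the value formula. If $V<\infty$ and $\bar x$ is a solution, then $\Lambda(\bar x)=D(\mu)$, and (6) yields (1) and (2).

**Sufficiency.** If an admissible $\bar x$ satisfies (1) and (2), then (6) gives $\Lambda(\bar x)=D(\mu)\ge V$, so $\bar x$ is a solution.

Given a solution $\bar x$, a probability measure $\pi$ satisfies (1) and (2) with $\bar x$ exactly when $D(\pi)=V=R$. By Lemma 2, this happens exactly when $\tau_\pi(\alpha)$ minimizes $C(\cdot,\alpha)$ for a.e. $\alpha$. This completes the proof of Theorem 1.

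Since $D(\mu)$ is finite, $h(\cdot,M)$ is integrable. Condition (2) therefore makes $S(\cdot,\dot x)$ integrable for any $x\in W^{1,1}$. So the solutions of (P) are precisely the absolutely continuous arcs with

$$x\ge g,\qquad x=g\ \text{ on }K,\qquad \dot x(t)\in Y(t)\ \text{ a.e.}\tag{9}$$

We call the components of $[0,1]\setminus K$ **gaps**. Each gap has at least one endpoint in $K$, and $M$ is constant on it.

**Existence.** Let $g=0$ and $V<\infty$. If $x$ satisfies (9), then $\dot x$ is an integrable selection of $Y$ that vanishes a.e. on $K$. This gives (i). For $s\in K$ and $t>s$,

$$0\le x(t)=\int_s^t\dot x\le\int_s^tb.$$

If the last integral is zero, then $\dot x=b$ a.e. on $(s,t)$. This gives (ii), and (iii) is symmetric.

Conversely, assume (i)–(iii). Theorem 4 provides a dense sequence of measurable selections $w_j$ of $Y$. Let $u_0(t)$ be the first $w_j(t)$ with $|w_j(t)|\le\operatorname{dist}(0,Y(t))+1$. For $k\ge1$, let $u_k(t)$ be the largest of $u_0(t)$ and those $w_j(t)$, $j\le k$, with $|w_j(t)|\le k$. The $u_k$ are integrable selections of $Y$, and they increase to $b$. In particular, the integrals in (ii) are well defined in $(-\infty,\infty]$.

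**Lemma 3.** *If $c\in K$ and $c<d\le1$, there is a measurable selection $u$ of $Y$ on $[c,d]$ such that*

$$\int_c^tu\ge0\ \text{ for all }t\in[c,d],\qquad\int_c^d|u|\le2\int_c^d|u_0|.$$

**Proof of Lemma 3:** We first construct an integrable selection $u\ge u_0$ with the first property.

The function $P(t)\equiv\int_c^tb$ is nonnegative by (ii). It is lower semicontinuous, being an increasing limit of continuous functions. So it has a largest zero $e$ in $[c,d]$. On $(c,e)$ the function $b$ is integrable and, by (ii), is a selection of $Y$. Set $u=b$ there. If $e<d$, then $P(t)=\int_e^tb>0$ on $(e,d]$, and there are two cases.

*Case 1: $P(e')<\infty$ for some $e'\in(e,d]$.* For $t\in(e,e']$, put $\varepsilon(t)\equiv\frac12\min_{[t,d]}P$. This function is positive, finite and nondecreasing. On $(e,e']$, let $u(t)$ be the first $u_k(t)$ with $u_k(t)\ge b(t)-\varepsilon(t)$. Then $u_0\le u\le b$, so $u$ is integrable there, and

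$$\int_e^tu\ge P(t)-\varepsilon(t)\ge0\qquad(e<t\le e').$$

On $[e',d]$, the continuous functions $t\mapsto\int_e^{e'}u+\int_{e'}^tu_k$ increase to a limit that is at least $P(t)-\varepsilon(e')>0$. By compactness, one of them is positive throughout $[e',d]$. Set $u=u_k$ on $(e',d]$ for that $k$.

*Case 2: $P=\infty$ on $(e,d]$.* Choose $d=t_0>t_1>\cdots$ decreasing to $e$ so fast that the numbers $N_j\equiv\int_e^{t_j}|u_0|$ have a finite sum. Since $\int_e^{t_{j+1}}(b-u_0)=\infty$, there are $k_j$ and $r_j\in[e,t_{j+1}]$ with $\int_e^{r_j}(u_{k_j}-u_0)=N_j$. On $(e,d]$, put

$$u\equiv u_0+\sup_j\ (u_{k_j}-u_0)\mathbf 1_{(e,r_j)}.$$

At each $t>e$ only finitely many terms are nonzero, so $u$ is a selection of $Y$. It is integrable because $\int_e^d(u-u_0)\le\sum_jN_j$. For $t\in[t_{j+1},t_j]$, we have $\int_e^tu\ge N_j-\int_e^t|u_0|\ge0$.

To obtain the second property, let $N\equiv\int_c^d|u_0|$. If $\int_c^t(u-u_0)$ reaches $N$, replace $u$ by $u_0$ from the first such time onward. At later times $\int_c^tu=N+\int_c^tu_0\ge0$, so the first property survives. Now $\int_c^d(u-u_0)\le N$, and hence $\int_c^d|u|\le2N$. $\square$

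By symmetry, if $d\in K$ and $c<d$, condition (iii) gives a selection $\tilde u$ on $[c,d]$ with $\int_t^d\tilde u\le0$ for all $t$, and with the same norm bound.

Set $x=0$ on $K$. On a gap with endpoints $c<d$, set

$$x(t)\equiv\min\Big\{\int_c^tu,\ -\int_t^d\tilde u\Big\},$$

omitting the first entry if $c\notin K$ and the second if $d\notin K$. On the closure of the gap, this function is nonnegative and absolutely continuous, and it vanishes at the endpoints that lie in $K$. Its derivative is a.e. either $u$ or $\tilde u$, so $\int_c^d|\dot x|\le4\int_c^d|u_0|$.

These bounds are summable over the gaps. Hence $x$ is the integral, from any point of $K$, of the integrable function that equals $\dot x$ on the gaps and $0$ on $K$. By (i), $x$ satisfies (9). This proves Theorem 2.

**The greatest solution.** We return to a general barrier $g$ and assume the hypotheses of Theorem 3.

*Step 1: the maximizers.* Adding the two inequalities that express optimality shows that

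$$\alpha<\alpha',\quad v\in Y(t,\alpha),\quad v'\in Y(t,\alpha')\quad\Longrightarrow\quad v\ge v'.\tag{10}$$

In particular, $y_1\le y_0$. For any $\alpha\in[0,1]$, a velocity $v>y_0(t)$ does no better than $y_0(t)$, since

$$S(t,v)+F(t)v-\alpha v\le S(t,y_0(t))+F(t)y_0(t)-\alpha y_0(t).$$

Similarly, a velocity below $y_1(t)$ does no better than $y_1(t)$. By upper semicontinuity, $Y(t,\alpha)$ is therefore closed and meets $[y_1(t),y_0(t)]$. By (10), $\overline y$ and $\underline y$ exist and lie in this interval.

We also have $y=\overline y$. Indeed, for $\beta<\alpha$ and $v_\beta\in Y(t,\beta)$,

$$\overline y(t,\alpha)\le\frac{h(t,\beta)-h(t,\alpha)}{\alpha-\beta}\le v_\beta.$$

As $\beta\uparrow\alpha$, the $v_\beta$ decrease to a limit, which belongs to $Y(t,\alpha)$ by upper semicontinuity.

*Step 2: a relaxed arc.* We find an absolutely continuous arc $z$ with

$$z\ge g,\qquad z=g\ \text{ on }K,\qquad\dot z(t)\in\operatorname{co}Y(t)\ \text{ a.e.},\tag{11}$$

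where $\operatorname{co}$ denotes the convex hull.

Restrict (P) by setting $S(t,v)=-\infty$ outside $[y_1(t),y_0(t)]$. By Step 1, this leaves $h$ unchanged. Since $m$ is integrable and $m\le h(\cdot,0)\le m+|y_0|$, the function $S(\cdot,y_0)$ is integrable. So the restricted program has an admissible arc. By Theorem 1, it has the same value $V$ and the same measure $\mu$.

Let $x_k$ be a maximizing sequence for the restricted program. With $\pi=\mu$, both terms on the right of (6) tend to zero. The $x_k$ are equicontinuous, and they are bounded because $\int x_k\,d\mu\to\int g\,d\mu$. Pass to a subsequence along which $x_k\to z$ uniformly and the first integrand in (6) tends to zero a.e. Then $z\ge g$ and $\int(z-g)\,d\mu=0$.

For a.e. $t$, upper semicontinuity places every limit point of $\dot x_k(t)$ in the compact set $Z(t)\equiv Y(t)\cap[y_1(t),y_0(t)]$. Fatou's lemma gives

$$\int_s^t\min Z(r)\,dr\le z(t)-z(s)\le\int_s^t\max Z(r)\,dr\qquad(s<t).$$

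This proves (11).

*Step 3: raising the arc on the gaps.* For $\alpha>0$ define

$$c_\alpha\equiv\min\{t\mid\mu([0,t])\ge\alpha\},\qquad p_\alpha(t)\equiv g(c_\alpha)+\int_{c_\alpha}^t\overline y(r,\alpha)\,dr,$$

and for $\alpha<1$ define

$$d_\alpha\equiv\max\{t\mid\mu([0,t))\le\alpha\},\qquad q_\alpha(t)\equiv g(d_\alpha)-\int_t^{d_\alpha}\underline y(r,\alpha)\,dr.$$

These points $c_\alpha$ and $d_\alpha$ lie in $K$, where $g=z$ is finite. Complete the notation with $c_0=0$, $d_1=1$ and $p_0=q_1=+\infty$. Then $c_\alpha\le d_\alpha$. The inequality is strict exactly when there is a gap on which $M=\alpha$, and that gap has endpoints $c_\alpha$ and $d_\alpha$.

Put $x^\circ=z$ on $K$, and $x^\circ=\min\{p_\alpha,q_\alpha\}$ on the gap where $M=\alpha$. On the closure of that gap, (11) gives $z\le p_\alpha$ and $z\le q_\alpha$. So the minimum is at least $z$, with equality at the endpoints that lie in $K$. Its derivative is a.e. either $\overline y(t,\alpha)$ or $\underline y(t,\alpha)$, and is bounded in absolute value by $|y_0|+|y_1|$.

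Summing $x^\circ-z$ over the gaps shows that $x^\circ$ is absolutely continuous, with $\dot x^\circ=\dot z$ a.e. on $K$. Thus $x^\circ$ satisfies (11), and $\dot x^\circ\in Y$ a.e. outside $K$. The comparison just made applies to any arc satisfying (11), so $x^\circ$ lies above every solution.

If (P) has a solution $x$, then $x=x^\circ$ on $K$, so $\dot x^\circ=\dot x\in Y$ a.e. on $K$. Conversely, if $\dot x^\circ\in Y$ a.e. on $K$, then $x^\circ$ satisfies (9) and is the greatest solution.

The affine function $v\mapsto h(t,M(t))-(F(t)-M(t))v$ majorizes $S(t,\cdot)$ and meets it exactly on $Y(t)$. It therefore equals $\hat S(t,\cdot)$ on $\operatorname{co}Y(t)$. Hence, for a.e. $t$, the condition $\dot x^\circ(t)\in Y(t)$ is equivalent to $S(t,\dot x^\circ(t))=\hat S(t,\dot x^\circ(t))$. Part (a) will follow once we show that $x^\circ=x^*$.

*Step 4: the formula.* Let $\alpha>0$. We have $M<\alpha$ to the left of $c_\alpha$ and $M\ge\alpha$ to its right. By (10) and (11), $x^\circ-p_\alpha$ is nondecreasing up to $c_\alpha$, where it vanishes, and nonincreasing afterward. Since $g\le x^\circ$,

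$$A(t,\alpha)\le p_\alpha(t)+\max_{s\le t}\,(x^\circ-p_\alpha)(s)=\begin{cases}x^\circ(t),&t\le c_\alpha,\\ p_\alpha(t),&t\ge c_\alpha.\end{cases}$$

Symmetrically, for $\alpha<1$, the function $x^\circ-q_\alpha$ is nondecreasing up to $d_\alpha$, where it vanishes, and nonincreasing afterward. So $B(t,\alpha)\le x^\circ(t)$ for $t\ge d_\alpha$, and $B(t,\alpha)\le q_\alpha(t)$ for $t\le d_\alpha$. Together with the definition of $x^\circ$ on the gaps, these bounds give

$$\min\{A(t,\alpha),B(t,\alpha)\}\le x^\circ(t)\quad\text{for all }t\text{ and }\alpha.$$

Equality holds for some $\alpha$. If $t\in K$, both $A$ and $B$ are at least $g(t)=x^\circ(t)$. If $t$ lies in the gap where $M=\alpha$, the choices $s=c_\alpha$ and $s=d_\alpha$ give $A(t,\alpha)\ge p_\alpha(t)$ and $B(t,\alpha)\ge q_\alpha(t)$. Thus $x^\circ=x^*$, and (a) is proved.

*Step 5: single-valued maximizers.* Under the hypothesis of (b), condition (9) fixes a solution on $K$ and fixes its derivative a.e. on each gap. So there is at most one solution.

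Let $x_\alpha(t)$ be the inner maximum in (3). It is the lowest arc with velocity $y(\cdot,\alpha)$ that lies above $g$. By Step 4, $p_\alpha\ge x^*\ge g$ with equality at $c_\alpha$, so $x_\alpha=p_\alpha$ for $\alpha>0$. Likewise $x_\alpha=q_\alpha$ for $\alpha<1$. Hence $x_\alpha\ge x^*$, with equality on $[c_\alpha,d_\alpha]$. By the definitions of $c_\alpha$ and $d_\alpha$,

$$x_\alpha(t)=x^*(t)\quad\text{whenever}\quad\mu([0,t))\le\alpha\le\mu([0,t]).\tag{12}$$

Every $t$ admits such an $\alpha$, and (3) follows.

**Smoothness of the solution.** Under the hypotheses of (c), $\operatorname{co}Y(t)=Y(t)$. So $x^*$ satisfies (9) and is the unique solution. Its derivative is a.e. equal to $\rho(t)\equiv y(t,M(t))$.

Let $r\in K\cap(0,1)$ and $\mu([0,r))\le\alpha\le\mu([0,r])$. By (12), the nonnegative differentiable function $x_\alpha-g$ vanishes at $r$. Therefore

$$y(r,\alpha)=\dot g(r).\tag{13}$$

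Now take $0<s<t<1$. If $[s,t]$ misses $K$, then $M(s)=M(t)$ and $|\rho(t)-\rho(s)|\le\omega(t-s)$. Otherwise, let $c$ and $d$ be the first and last points of $K\cap[s,t]$. Then $M(s)=\mu([0,c))$ and $\mu([0,d))\le M(t)\le\mu([0,d])$. By (13), $y(c,M(s))=\dot g(c)$ and $y(d,M(t))=\dot g(d)$. It follows that

$$|\rho(t)-\rho(s)|\le\omega(c-s)+\omega(d-c)+\omega(t-d).$$

The right side is at most $3\omega(t-s)$, and it equals $\omega(t-s)$ when $\omega$ is linear. Thus $\rho$ extends continuously from $(0,1)$ to $[0,1]$ with the stated modulus, and its primitive $x^*$ is continuously differentiable. $\square$
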